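\documentclass[12pt]{article}
\usepackage{latexsym,amsfonts,amssymb,amsmath,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\te}{\hfill $\Box$}

\title{On the nonexistence of optimal threshold policies for some group-server queues with interrupted Poisson arrivals and no job migration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a queue with heterogeneous exponential servers and no job migration, one expects that a slow server worth using at some queue length is worth using at every larger one. This is a classical theorem for two servers. We show that it can fail completely when there are many fast servers and one slow server. The arrivals are a Poisson stream in heavy traffic, interrupted by rare phase-type pauses whose stage is observed. For any ratio of the two speeds, any finite binary word, and all sufficiently large numbers of fast servers, we construct a pause distribution under which every average-cost optimal stationary policy follows that word over consecutive queue lengths, in one fixed stage. Thus no fixed number of thresholds suffices, even if they depend on the stage. It follows that, for many servers, the usual event-by-event induction on value functions cannot prove the threshold conjecture for ordinary Poisson arrivals. That conjecture itself is not settled here.
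\end{abstract}
\textbf{Keywords}: Markov decision process, optimal stationary policy, group-server queue, slow-server problem, threshold policy

\section{Introduction}\label{sec_intro}
For controlled queues, the existence of an optimal stationary policy is usually a first step toward describing that policy by a few thresholds. The group-server queue is an example. It has one buffer and several groups of exponential servers. For Poisson arrivals and under a condition of scale economies, \cite{Xia2018} show that the optimal policy is a multi-threshold rule, with the groups ordered by the ratio $c/\mu$ of operating cost to service rate. \cite{Xia2020} give an existence theorem for this model, using a compact metric on the policy space.

That model allows a job in service to migrate to another server. Without migration, a job given to a slow server stays there even after a fast server becomes free. This is the \emph{slow-server problem}. For two servers, \cite{Lin1984} prove that the slow one should be used exactly when the queue length exceeds a threshold. \cite{Walrand1984} gives a proof by coupling, and \cite{Koole1995} gives one by induction on value functions. \cite{Viniotis1988} extend the two-server theorem to more general arrival processes.

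For more than two servers, the threshold property has long been conjectured. It holds when there are no arrivals \citep{Agrawala1984}, and \cite{Rosberg1990} study small arrival rates. \cite{Weber1993} shows that the threshold of a server may depend on which slower servers are busy. Proofs for Poisson arrivals and any number of servers are proposed by \cite{Rykov2001} and \cite{Luh2002}, but \cite{Vericourt2006} show that they are incomplete, and \cite{Koole2022} presents the question as an open problem. Recently, \cite{Wang2026} settle the case of one fast and two identical slow servers. When arrivals are Markov modulated, the natural form of the property allows one threshold for each phase. Monotonicity of this kind is known for the service rate control of a single server \citep{Kumar2013}.

In summary, the known results support the threshold property, and we know of no earlier counterexample with exponential servers and the mean number of customers as the cost. In this paper, we give counterexamples in a strong form. There are $N$ identical fast servers and one slow server, and a Poisson stream is interrupted by pauses. When $N$ is large, \emph{every} finite pattern of using and not using the slow server occurs as the unique optimal behavior over consecutive queue lengths. Only the pause distribution has to be adapted to the pattern, and the pauses can be arbitrarily rare. The result also rules out, for large $N$, a standard method of proof for the Poisson conjecture.

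The examples have the following restrictions. The load is close to one, the controller observes the stage of the pause, and we give no numerical value for the required $N$. The pattern occurs in rarely visited states, so the loss of the best threshold policy is positive but may be very small.

Section~\ref{sec_idea} gives the model, the main theorem, and the optimality equation. Section~\ref{sec_poisson} analyzes the queue without pauses. Section~\ref{sec_pause} constructs the pauses and proves the main theorem. Section~\ref{sec_general} treats multi-threshold policies and inductive proofs, and Section~\ref{sec_conclusion} concludes.

\section{The Basic Idea}\label{sec_idea}
Consider a queue with an infinite buffer, $N$ fast servers of rate $1$, and one slow server of rate $\mu\in(0,1)$. Service times are exponential and cannot be interrupted. As usual, a waiting customer takes an idle fast server at once. The controller decides when to assign a waiting customer to the slow server.

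The arrival process has a stage $j\in\{0,1,\dots,J\}$. In stage $0$, customers arrive at rate $\lambda<N+\mu$, and the process moves to stage $1$ at rate $\delta\in[0,1]$. The stages $j\geq1$ form a \emph{pause}, during which nobody arrives. From stage $j\ge1$ the process returns to stage $0$ at rate $\gamma_j\geq0$ and moves to stage $j+1$ at rate $\omega_j$. Here $\omega_j>0$ for $j<J$, and $\omega_J=0<\gamma_J$. We call these rates the \emph{pause law}. The arrivals form a renewal process, which is Poisson when $\delta=0$.

The state is $s=(x,b,j)$, where $x$ is the number of customers waiting or at fast servers, and $b\in\{0,1\}$ is the number at the slow server. Let $o:=(0,0,0)$. The cost rate is
\begin{equation}\label{cost}
f(s):=x+\beta b,\qquad \beta\geq1 .
\end{equation}
The case $\beta=1$ is the classical problem. Operating cost rates $c_1$ and $c_2$ for the fast and slow servers, with $c_1\leq c_2/\mu$, are covered by $\beta=1+c_2-\mu c_1$. Indeed, the remaining cost is $c_1$ times the departure rate, whose average is the same under all stable policies.

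We call $s=(x,0,j)$ with $x>N$ a \emph{decision state}. There, action $0$ waits, and action $1$ assigns a customer, which changes the state at once to $s':=(x-1,1,j)$. A stationary policy $u$ maps decision states to actions. It is a \emph{threshold policy} if $u(x,0,j)$ is nondecreasing in $x$ for each $j$.

Let $Q$ be the generator of the process when no assignment is made. We uniformize at rate $\Lambda:=\lambda+N+\mu+1+\max_j(\gamma_j+\omega_j)$. At each step, the controller replaces the state $s$ by $y=s$ or, at a decision state, by $y=s'$. It pays $f(y)$, and the process moves from $y$ according to $I+Q/\Lambda$. Let $\eta(u)$ be the upper limit of the expected average cost per step, starting from $o$. A policy is \emph{optimal} if it minimizes this quantity among all history-dependent policies.

\begin{theorem}\label{thm_main}
Let $0<\mu<1$, $\beta\geq1$, and $m\geq1$. For every sufficiently large $N$, with
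\begin{equation}\label{lambda}
\lambda=N+\mu-1/N,
\end{equation}
there is an integer $x_0>N+m$ with the following property. For every word $w\in\{0,1\}^m$, there are a pause law and $\delta_0>0$ such that, for $0<\delta<\delta_0$, an optimal stationary policy exists, and every optimal stationary policy $u^*$ satisfies
\begin{equation}\label{pattern}
u^*(x_0-m+i,0,1)=w_i,\qquad i=1,\dots,m .
\end{equation}
These states are positive recurrent under $u^*$. The same actions are uniquely optimal for the discounted cost when the discount factor is close enough to $1$.
\end{theorem}

With $w=(1,0)$, no threshold policy is optimal.

\medskip
\noindent\textbf{Remark~1.} Informally, the mechanism is as follows. During a long pause the buffer empties and many fast servers become idle. After the pause they fill up again, and a long period of congestion begins. A customer assigned to the slow server early in the pause is costly if it is still there at that time. A longer queue now leaves more fast servers busy at the end of the pause. Congestion then returns sooner, and the slow customer is more likely to be present. Thus a longer queue can be a reason \emph{not} to use the slow server. By mixing pauses of different lengths, we balance this effect against the usual one and obtain any sign pattern. \te

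\medskip
For a number $\eta$ and a function $h$ on the states, define
\[
\sigma(s):=f(s)+Qh(s)-\eta,\qquad d(x,j):=h(x-1,1,j)-h(x,0,j)\quad (x>N).
\]
The optimality equation is
\begin{equation}\label{oe}
\min\{\sigma(x,0,j),\,d(x,j)\}=0\ \mbox{ for } x>N,\qquad \sigma(s)=0\ \mbox{ at all other states}.
\end{equation}
We call a solution \emph{regular} if $h(o)=0$, $h$ is bounded below, and $h=O(1+x^2)$. Let $V_{\alpha,\delta}$ be the optimal cost with discount factor $\alpha$, and put
\[
\eta_{\alpha,\delta}:=(1-\alpha)V_{\alpha,\delta}(o),\qquad h_{\alpha,\delta}:=[V_{\alpha,\delta}-V_{\alpha,\delta}(o)]/\Lambda .
\]
Under (\ref{lambda}), some policies are unstable. We therefore obtain existence by the vanishing discount method of \cite{Sennott1989}, with bounds uniform in $\delta$.

\begin{lemma}\label{lem_oe}
Fix all the parameters except $\delta$.
\begin{enumerate}
\item[(a)] There is a constant $C$ such that $0\le\eta_{\alpha,\delta}\leq C$ and $-C\leq h_{\alpha,\delta}(s)\leq C(1+x^2)$ for all $\delta\in[0,1]$ and $\alpha\in[1/2,1)$.
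\item[(b)] Every pointwise limit point $(\eta,h)$ as $\alpha\uparrow1$ is a regular solution of (\ref{oe}). The number $\eta$ is the optimal average cost, and a stationary policy attains it.
\item[(c)] Let $\delta>0$, and let $u$ be an optimal stationary policy. Then every decision state is positive recurrent under $u$. For any pair in (b), $u$ assigns where $\sigma>0$ and waits where $d>0$.
\end{enumerate}
\end{lemma}
{\it Proof:} For each $r$, there are $k$ and $\epsilon>0$, independent of $\delta$ and of the policy, such that from any state with $x\leq r$ the process is at $o$ after $k$ steps with probability at least $\epsilon$. It suffices that nobody arrives, all services finish, any current pause ends, and no new one starts.

Under the greedy policy, which always assigns, all servers work when $x+b>N$. The drift of $(x+b)^2$ is then at most a constant minus a positive multiple of $x+b$, uniformly in $\delta$. By Foster's criterion and the preceding paragraph, the expected cost until the next visit to $o$ is at most $C(1+x^2)$. This gives the upper bounds in (a).

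Write $V=V_{\alpha,\delta}$. Since $V(s)\geq x$, it has a minimum at some $\bar s=(\bar x,\bar b,\bar j)$. From $V(\bar s)\geq\bar x+\alpha V(\bar s)$ we get $\bar x\leq C$. With $k$ and $\epsilon$ chosen for $r=C$,
\[
V(\bar s)\geq\alpha^k\big\{V(\bar s)+\epsilon[V(o)-V(\bar s)]\big\}.
\]
Hence $V(o)-V(\bar s)\leq 2^kkC/\epsilon$, which proves (a).

Each state has finitely many successors, so we can pass to the limit in the discounted optimality equation. This gives
\begin{equation}\label{oe2}
\eta+\Lambda h(s)=\min_y\{f(y)+\Lambda h(y)+Qh(y)\},
\end{equation}
which is equivalent to (\ref{oe}). A minimizing stationary policy has average cost at most $\eta$, because $h$ is bounded below. Every policy has average cost at least $\eta$, by the Abelian inequality between discounted and average costs. This proves (b).

For (c), since $f(s)\geq x$ and $\eta(u)<\infty$, the class of $o$ is positive recurrent. Its stationary law $\pi$ has a finite mean. Every decision state $(x,0,j)$ is in this class. To reach it, let many customers arrive, move to stage $j$, complete fast services until the first coordinate is $x$, and then complete the slow service if there is one.

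Let $S_t$ be the chain started at $o$. Its first coordinate is at most $t$, and $\Pr(S_t=s)\leq\pi(s)/\pi(o)$. Dominated convergence gives $\E h(S_t)/t\to0$. Summing (\ref{oe2}) along the chain now shows that $\eta(u)-\eta$ is the $\pi$-average of the amount by which the action of $u$ exceeds the minimum. This amount must vanish at every decision state. \te

\section{The Queue with Poisson Arrivals}\label{sec_poisson}
From now on, $\lambda$ is given by (\ref{lambda}) and $N>1/\mu$, so that $\lambda>N$. In this section $\delta=0$. We consider stage $0$ alone and omit the stage from the notation. For a regular solution, define
\[
p(x):=h(x+1,0)-h(x,0),\qquad \phi(x):=h(x,1)-h(x,0)-\beta/\mu .
\]
Write $\nabla F(x):=F(x)-F(x-1)$. The equations at $(x,0)$ and $(x,1)$ give
\begin{align}
\lambda p(x)&=(x\wedge N)\,p(x-1)+\eta-x+\sigma(x,0),\label{peq}\\
\lambda\nabla\phi(x+1)&=(x\wedge N)\,\nabla\phi(x)+\mu\phi(x)-\sigma(x,0),\label{phieq}
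\end{align}
where the terms containing $x\wedge N$ are zero at $x=0$.

\begin{lemma}\label{lem_unique}
The regular solution in stage $0$ is unique. It satisfies $\phi\geq0$, and there is $x^*>N$ such that $d(x)>0$ for $N<x<x^*$ and $d(x)=0$ for $x\geq x^*$.
\end{lemma}
{\it Proof:} Take any regular solution. Let $Y_t$ be an $M/M/N$ queue with rates $\lambda$ and $1$. By (\ref{phieq}), $e^{-\mu t}\phi(Y_t)$ is a supermartingale. Since $\E|\phi(Y_t)|$ grows at most polynomially in $t$, we get $\phi\geq0$.

It is impossible that $d(x)>0$ for all large $x$. Otherwise $\sigma(x,0)=0$ for all large $x$, and (\ref{peq}) with $\lambda>N$ gives $p(x)\to-\infty$. Then $h$ is not bounded below.

If $x\geq N+2$ and $d(x)>0$, subtracting the equations at $(x-1,1)$ and $(x,0)$ gives
\[
\lambda\nabla d(x+1)=N\nabla d(x)+1+\mu\phi(x-1).
\]
Thus, if $d$ increases once, it increases forever, which we have excluded. So $d$ is nonincreasing and has a first zero $x^*$.

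Let $(\eta',h')$ be another regular solution, and use its threshold policy. The queue has bounded steps and a negative drift outside a finite set. Hence the first time $\tau\geq1$ at $o$ has an exponential moment. If $f_t$ is the cost at step $t$, optional stopping in (\ref{oe2}) gives
\[
\Lambda h'(s)=\E_s\sum_{t<\tau}(f_t-\eta'),\qquad
\Lambda h(s)\leq\E_s\sum_{t<\tau}(f_t-\eta).
\]
Taking $s=o$ shows $\eta\leq\eta'$. By symmetry $\eta=\eta'$. Then $h\leq h'$, and by symmetry $h=h'$. \te

\medskip
Let $(x)_i:=x(x-1)\cdots(x-i+1)$ and $a_i:=\mu(\mu+1)\cdots(\mu+i-1)/i!$, with $(x)_0=a_0=1$. Note that $a_i\downarrow0$. Define
\[
H(x):=\sum_{i\geq0}\frac{(x)_i}{\lambda^i},\qquad
H_\mu(x):=\sum_{i\geq0}a_i\frac{(x)_i}{\lambda^i},\qquad
P:=\frac{\eta}{\lambda}-1,\qquad U:=\phi(0).
\]
For $x\leq N$ we have $\sigma(x,0)=0$. Substitution in (\ref{peq}) and (\ref{phieq}) then shows
\begin{equation}\label{explicit}
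p(x)=1+PH(x),\qquad \phi(x)=UH_\mu(x),\qquad 0\leq x\leq N .
\end{equation}
In what follows, $C$ denotes constants that do not depend on $N$.

\begin{lemma}\label{lem_est}
As $N\to\infty$, $U/P\to\infty$. For all large $N$, we have $P\geq N-1$, $x^*\leq2N$, and
\begin{align}
&|p(x)|+\phi(x)\leq C(N+x)^2, && x\geq0,\label{poly}\\
&p(x-1)=N(x-\kappa), && x>x^*,\label{linear}
\end{align}
where $\kappa$ does not depend on $x$ and $1-\beta\leq\kappa\leq N$.
\end{lemma}
{\it Proof:} The $M/M/1$ queue with rates $\lambda$ and $N+\mu$ has stationary mean $\lambda N$. Under any policy, $x+b$ stochastically dominates this queue. Under the greedy policy, $(x+b-N)^+$ is dominated by it. Since $\eta$ is the optimal cost,
\begin{equation}\label{etab}
\lambda N\leq\eta\leq\lambda N+N+\beta-1 .
\end{equation}
In particular, $P\geq N-1$.

The inequality $d(N+1)\geq0$ reads
\[
\beta/\mu+UH_\mu(N)\geq1+PH(N).
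\]
Each term $(N)_i/\lambda^i$ lies in $[0,1]$ and tends to $1$ for fixed $i$. Thus $H(N)\to\infty$, and $H_\mu(N)/H(N)\to0$ because $a_i\to0$. It follows that $U/P\to\infty$.

For $x>x^*$, the equation at $(x-1,1)$ is
\[
x-1+\beta+\lambda p(x)-(N+\mu)p(x-1)=\eta .
\]
Its only solution of polynomial growth is (\ref{linear}), with $\kappa=\eta-\beta+1-\lambda N$. The bounds on $\kappa$ follow from (\ref{etab}). For $x<x^*$, (\ref{peq}) gives $|p(x)|\leq(x+1)(\eta+x)/\lambda$. This proves (\ref{poly}) for $p$.

By (\ref{phieq}), $\phi$ is nondecreasing on $[0,x^*]$. Let $\ell:=\lceil\sqrt N\rceil$, and suppose that $N\leq x$ and $x+\ell<x^*$. Iterating (\ref{phieq}) gives
\[
\nabla\phi(x+i)\geq i\,(N/\lambda)^\ell\,\mu\phi(x)/\lambda,\qquad 1\leq i\leq\ell .
\]
For large $N$, summation gives $\phi(x+\ell)\geq(1+\mu/3)\phi(x)$. Also $\phi(N)\geq U\geq1$, and $\phi(x)=p(x)-\beta/\mu$ for $x\geq x^*-1$. Therefore,
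\[
(1+\mu/3)^{\lfloor(x^*-1-N)/\ell\rfloor}\leq\phi(x^*-1)\leq C(N+x^*)^2 .
\]
This forces $x^*\leq2N$ for large $N$. The bound on $\phi$ in (\ref{poly}) follows from monotonicity below $x^*$ and from $\phi=p-\beta/\mu$ above it. \te

\section{The Queue with Pauses}\label{sec_pause}
We keep $\delta=0$ until the last step of the proof of Theorem~\ref{thm_main}, but now include the states with $j\geq1$. On these states, (\ref{oe}) is the dynamic programming equation of a problem that ends with the pause. Its running cost is $f-\eta$, and its terminal cost is $h(\cdot,\cdot,0)$. Each transition removes a customer, advances the stage, or ends the pause. Hence, for any pause law, the regular solution is unique on the whole state space.

We first prove the fact that allows us to prescribe a pattern. For $R>0$ and $0<c\leq1/4$, define $v(c)\in\mathbb R^m$ by
\begin{equation}\label{vdef}
v_k(c):=Rc^\mu\sum_{i\geq0}a_i\,i^kc^i-\sum_{i\geq1}i^kc^i,\qquad k=0,\dots,m-1,
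\end{equation}
with $0^0=1$. Let $e_0:=(1,0,\dots,0)$.

\begin{lemma}\label{lem_cone}
There are $R\geq4$ and $c_1,\dots,c_L\in(0,1/4]$ such that the origin is an interior point of the convex hull of $-e_0,v(c_1),\dots,v(c_L)$.
\end{lemma}
{\it Proof:} Let $Z$ have the beta distribution with parameters $\mu$ and $1-\mu$, so that $\E Z^i=a_i$. For $\nu\in\mathbb R^m$, put
\[
F(c):=\sum_{i\geq0}\Big(\sum_{k=0}^{m-1}\nu_ki^k\Big)c^i .
\]
The map $\nu\mapsto\E|F(Z/4)|$ is a norm on $\mathbb R^m$. Hence $|F(1/4)|\leq C_0\E|F(Z/4)|$, with $C_0$ independent of $\nu$. Choose $R\geq4$ with $R>4^\mu C_0$.

Suppose that $\nu\cdot(-e_0)\geq0$ and $\nu\cdot v(c)\geq0$ for all $c\in(0,1/4]$. Since $\nu\cdot v(c)=Rc^\mu\E F(cZ)-F(c)+\nu_0$, we have
\begin{equation}\label{volterra}
F(c)\leq Rc^\mu\,\E F(cZ),\qquad 0<c\leq1/4 .
\end{equation}
We iterate this inequality, as in Gronwall's lemma. With $A:=\max_{[0,1/4]}|F|$, we obtain
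\[
F(c)\leq A\,c^{n\mu}\prod_{i=0}^{n-1}\big(R\,\E Z^{i\mu}\big),\qquad n\geq1 .
\]
Since $\E Z^{i\mu}\to0$, it follows that $F\leq0$ on $(0,1/4]$. Then (\ref{volterra}) gives $|F(1/4)|\geq R4^{-\mu}\E|F(Z/4)|$. By the choice of $R$, $\nu=0$.

Thus every unit vector has a negative inner product with $-e_0$ or with some $v(c)$. By compactness of the unit sphere, finitely many values of $c$ suffice. The separation theorem completes the proof. \te

\medskip
Fix these $R,c_1,\dots,c_L$, which do not depend on $N$. Define
\begin{equation}\label{x0}
x_0:=N+\Big\lceil\frac N\mu\log\frac{U}{RP}\Big\rceil,\qquad
r_l:=x_0-N+\lceil N\log(1/c_l)\rceil,\quad l=1,\dots,L.
\end{equation}
By Lemma~\ref{lem_est}, $x_0/N\to\infty$, while $x_0$ and all $r_l$ are $O(N\log N)$. Let $\mathcal I:=\{x_0-m+1,\dots,x_0\}$. The linear map
\[
\mathcal JF:=\big(N^k\nabla^kF(x_0)\big)_{k=0}^{m-1}
\]
is a bijection from the functions on $\mathcal I$ to $\mathbb R^m$. We call a quantity \emph{negligible} if it is $O(N^{-k})$ for every $k$.

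Consider a remaining pause $T$ that consists of $r$ exponential stages of rate $N$. If no assignment is made, the first coordinate of the state is a pure death process $X_t$, independent of $T$. Its generator is $-D$, where $DF(z):=(z\wedge N)\nabla F(z)$. A generator commutes with its semigroup, so
\begin{equation}\label{commute}
N^k\nabla_x^k\,\E_xF(X_t)=\E_x D^kF(X_t),\qquad x\geq N+k .
\end{equation}
Let $\hat h(x,b)$ be the value of the pause problem when no assignment is made. The slow service outlasts the pause with conditional probability $e^{-\mu T}$, so
\[
\hat h(x,1)-\hat h(x,0)=\beta/\mu+\E_x[e^{-\mu T}\phi(X_T)].
\]
By (\ref{commute}) and $\E_x\int_0^T(X_t\wedge N)\,dt=x-\E_xX_T$, we also have, for $x>N$,
\[
\hat h(x,0)-\hat h(x-1,0)=\frac xN+\E_x\psi(X_T),\qquad
\psi(z):=\frac{(z\wedge N)p(z-1)-z}{N}.
\]
Therefore, the extra cost $\hat h(x-1,1)-\hat h(x,0)$ of a single assignment is
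\begin{equation}\label{gamma}
\Gamma_r(x):=\frac\beta\mu-\frac xN+\E_{x-1}[e^{-\mu T}\phi(X_T)]-\E_x\psi(X_T).
\end{equation}

\begin{lemma}\label{lem_gamma}
For each $l=1,\dots,L$, the following statements hold.
\begin{enumerate}
\item[(a)] $\mathcal J(\Gamma_{r_l}/P)\to v(c_l)$ as $N\to\infty$.
\item[(b)] For all large $N$, $\Gamma_{r_l-i}(x)>0$ whenever
\begin{equation}\label{safe}
N<x\leq x_0,\qquad 0\leq i\leq x_0-x+N/2 .
\end{equation}
\end{enumerate}
\end{lemma}
{\it Proof:} Suppose that $N\leq x\leq x_0$, $r\leq\max_lr_l$, and $t:=(r-x+N)/N\geq1/2$. The time $\tau$ at which $X$ reaches $N$ from $x$ is a sum of $x-N$ independent exponential variables of rate $N$. By Chernoff's bound, for fixed small $\epsilon>0$, each of $\tau$ and $T$ differs from its mean by more than $\epsilon$ with probability at most $2\exp(-\epsilon^2N/(C\log N))$. Given $\tau$ and $T$ with $\tau<T$, the variable $X_T$ is binomial with parameters $N$ and $e^{-(T-\tau)}$. Hence, for every fixed $\epsilon>0$,
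\begin{equation}\label{conc}
\Pr\nolimits_x\big(|T-r/N|>\epsilon\ \mbox{ or }\ |X_T/N-e^{-t}|>\epsilon\big)
\end{equation}
is negligible, uniformly in these $x$ and $r$. By (\ref{poly}), the functions $D^k\phi$ and $D^k\psi$, $k<m$, are bounded on $[0,x_0]$ by a power of $N$. The event in (\ref{conc}) thus contributes negligibly to all the expectations below.

For $z\leq N$ we have $D(z)_i=i(z)_i$, and (\ref{explicit}) gives $\psi(z)=(P\lambda/N)[H(z)-1]$. So, for $z\leq N$,
\begin{equation}\label{series}
D^k\phi(z)=U\sum_{i\geq0}a_i\,i^k\frac{(z)_i}{\lambda^i},\qquad
D^k\psi(z)=\frac{P\lambda}{N}\sum_{i\geq1}i^k\frac{(z)_i}{\lambda^i}.
\end{equation}
If $z/N\to c<1$, the two sums converge to those in (\ref{vdef}) by dominated convergence.

For (a), apply (\ref{commute}) to (\ref{gamma}), conditionally on $T$, with $r=r_l$. By (\ref{x0}) and (\ref{conc}), $X_T/N$ concentrates at $c_l$, and $(U/P)e^{-\mu T}$ concentrates at $Rc_l^\mu$. The first two terms of (\ref{gamma}) contribute $O(\log N)/P\to0$. Now (\ref{series}) gives (a).

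For (b), take $r=r_l-i$. Condition (\ref{safe}) gives $t\geq\log(1/c_l)-1/2>1/2$, so $e^{-t}\leq e^{1/2}c_l<2c_l$. Starting from $x$ or $x-1$, outside an event of negligible probability we have $X_T\leq2c_lN$ and $T\leq r_l/N+\epsilon$. In that case $\phi(X_T)\geq U$ and $H(X_T)-1\leq2c_l/(1-2c_l)\leq4c_l$. Since $\epsilon$ is arbitrary, uniformly under (\ref{safe}),
\[
\Gamma_{r_l-i}(x)/P\geq Rc_l^\mu-4c_l-o(1).
\]
This is positive for large $N$, because $R\geq4$ and $c_l^\mu>c_l$. \te

\medskip
Now take any positive weights $\theta_1,\dots,\theta_L$ with sum $\Theta$. From stage $2$ on, let the pause consist of $K$ stages of rate $N$, where $K=r_l$ with probability $\theta_l/\Theta$. In terms of the pause law, $J=1+\max_lr_l$ and
\begin{equation}\label{law}
\gamma_{i+2}:=N\Pr(K=i+1\mid K>i),\qquad \omega_{i+2}:=N-\gamma_{i+2},\qquad 0\leq i<\max_lr_l .
\end{equation}
The next lemma shows that the option of making further assignments has almost no value.

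\begin{lemma}\label{lem_mix}
Uniformly in the weights and in $x\in\mathcal I$, the difference
\[
d(x,2)-\frac1\Theta\sum_{l=1}^L\theta_l\Gamma_{r_l}(x)
\]
is negligible.
\end{lemma}
{\it Proof:} For $j\geq2$, let $\hat h(x,b,j)$ be the value of the pause problem without assignments, and let $\hat d(x,j):=\hat h(x-1,1,j)-\hat h(x,0,j)$. Then
\[
\hat d(x,i+2)=\E[\Gamma_{K-i}(x)\mid K>i].
\]
For $x\leq x_0$, its absolute value is bounded by a power of $N$. By Lemma~\ref{lem_gamma}(b), it is positive under (\ref{safe}).

We have $h\leq\hat h$, and $f+Q\hat h=\eta$ in all stages $j\geq2$, with $\hat h=h$ in stage $0$. Start at $s=(x,b,2)$ with $N\leq x\leq x_0$, and follow a minimizing policy for $h$. Dynkin's formula for $\hat h$ gives
\[
h(s)=\hat h(s)+\E_s\sum_{\rm assignments}\hat d ,
\]
where $\hat d$ is evaluated at the state of each assignment during the pause. There are at most $x_0$ terms, and a term can be negative only if (\ref{safe}) fails.

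While the first coordinate is at least $N$, fast service completions and stage completions both occur at rate $N$. For (\ref{safe}) to fail at a decision state, the number of stage completions must exceed the number of fast completions by $N/2$. Their difference is a symmetric random walk with $O(N\log N)$ steps. By Hoeffding's inequality and a union bound, this event has negligible probability. Hence $\hat h(s)-h(s)$ is negligible. Apply this to $s=(x-1,1,2)$ and $s=(x,0,2)$. \te

\medskip
\noindent{\it Proof of Theorem~\ref{thm_main}:} We choose the weights, then $\omega_1$, then $\gamma_1$, and finally $\delta$.

Let $G(x):=\mu p(x-1)-\beta+1$. By (\ref{linear}) and $x_0/N\to\infty$, the function $G$ is positive and affine on $\mathcal I$ for large $N$, and
\[
\mathcal J\big(G/G(x_0)\big)\to e_0 .
\]
By Lemmas~\ref{lem_cone} and \ref{lem_gamma}(a), for all large $N$ the convex hull of the bounded vectors
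\[
-\mathcal J\big(G/G(x_0)\big),\quad \mathcal J(\Gamma_{r_1}/P),\ \dots,\ \mathcal J(\Gamma_{r_L}/P)
\]
contains a fixed ball around the origin. Thus every vector in $[-1,1]^m$ is a linear combination of them with coefficients in $[1,C]$. To obtain the lower bound $1$, first subtract the sum of these $L+1$ vectors, and represent the difference with nonnegative coefficients.

Given the word $w$, define $\xi(x_0-m+i):=(1-2w_i)(2N)^{-m}$. Then $\mathcal J\xi\in[-1,1]^m$. Since $\mathcal J$ is a bijection, there are $\theta_0,\dots,\theta_L\in[1,C]$ such that
\[
\sum_{l=1}^L\theta_l\frac{\Gamma_{r_l}(x)}{P}-\theta_0\frac{G(x)}{G(x_0)}=\xi(x),\qquad x\in\mathcal I .
\]
Use $\theta_1,\dots,\theta_L$ in (\ref{law}), and set $\omega_1:=\Theta G(x_0)/(\theta_0P)$. By Lemma~\ref{lem_mix},
\begin{equation}\label{sign}
\omega_1d(x,2)-G(x)=\frac{G(x_0)}{\theta_0}\big[\xi(x)+o(N^{-m})\big],\qquad x\in\mathcal I .
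\end{equation}
For all large $N$, and for all $2^m$ words, the left side has the sign of $\xi(x)$. Fix such an $N$ with $x_0-m>2N$.

Next, let $\gamma_1\to\infty$. This does not change $\eta$, or $h$ in the stages $j\neq1$. With probability tending to one, stage $1$ ends by a return to stage $0$ before any service finishes, and its mean duration tends to zero. Since $d(\cdot,0)\geq0$, it follows that $h(x,b,1)\to h(x,b,0)$ for every $(x,b)$. Subtracting the equations at $(x-1,1,1)$ and $(x,0,1)$ gives
\begin{align*}
-\sigma(x,0,1)={}&\beta-1-N\nabla d(x,1)-\mu[h(x-1,1,1)-h(x-1,0,1)]\\
&+\gamma_1[d(x,0)-d(x,1)]+\omega_1[d(x,2)-d(x,1)].
\end{align*}
For $x\in\mathcal I$, we have $d(x-1,0)=d(x,0)=0$, because $x^*\leq2N$. Therefore,
\[
\gamma_1d(x,1)-\sigma(x,0,1)\to\omega_1d(x,2)-G(x).
\]
Both $d$ and $\sigma$ are nonnegative. By (\ref{sign}), we can fix $\gamma_1$ so large that, for $x=x_0-m+i$,
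\begin{equation}\label{strict}
\sigma(x,0,1)>0\ \mbox{ if } w_i=1,\qquad d(x,1)>0\ \mbox{ if } w_i=0 .
\end{equation}

The pause law is now fixed. By Lemma~\ref{lem_oe}(a), the pairs $(\eta_{\alpha,\delta},h_{\alpha,\delta})$ are relatively compact for pointwise convergence. Every limit point as $(\alpha,\delta)\to(1,0)$ is a regular solution for $\delta=0$. By uniqueness, these pairs converge to $(\eta,h)$.

The inequalities (\ref{strict}) involve finitely many states. Hence, for all small $\delta>0$, they also hold for the solutions in Lemma~\ref{lem_oe}(b). Lemma~\ref{lem_oe} now gives existence, positive recurrence, and (\ref{pattern}). Finally, the discounted cost of assigning minus that of waiting at $(x,0,1)$ converges to $\Lambda d(x,1)-\sigma(x,0,1)$ as $(\alpha,\delta)\to(1,0)$. By (\ref{oe}) and (\ref{strict}), this limit is nonzero and has the required sign. \te

\section{More General Consequences}\label{sec_general}
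Theorem~\ref{thm_main} shows that threshold policies need not attain the optimal cost. With the compactness argument of \cite{Xia2020}, we can show that they need not even approach it. Let $\mathcal U_k$ be the set of stationary policies for which $u(x,0,j)$ changes its value at most $k$ times as $x$ increases, for each $j$. All threshold policies belong to $\mathcal U_1$.

\begin{theorem}\label{thm_gap}
Let $0<\mu<1$, $\beta\geq1$, and $k\geq1$. For every sufficiently large $N$, with $\lambda$ as in (\ref{lambda}), there is a pause law such that, for all small $\delta>0$,
\[
\inf_{u\in\mathcal U_k}\eta(u)>\min_u\eta(u).
\]
\end{theorem}
{\it Proof:} Apply Theorem~\ref{thm_main} to an alternating word of length $k+2$. Then no policy in $\mathcal U_k$ is optimal. The metric of \cite{Xia2020} makes the policy space compact, and convergence in it is statewise convergence. The set $\mathcal U_k$ is closed. It remains to show that $\eta(u)$ is lower semicontinuous.

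Let $u_n\to u$ with $\eta(u_n)$ bounded. Since $f(s)\geq x$, the stationary laws of the $u_n$ are tight. Each state has finitely many predecessors, so every limit law is stationary for $u$. Such a law is unique, because $o$ is reachable from every state. Fatou's lemma gives $\eta(u)\leq\liminf_n\eta(u_n)$. \te

\medskip
\noindent\textbf{Remark~2.} Allowing fast servers to idle while customers wait can only lower the optimal cost. The policies in $\mathcal U_k$ therefore remain suboptimal in that larger model. \te

\medskip
We now return to ordinary Poisson arrivals. The inductive method, used for two servers by \cite{Koole1995}, looks for a family of inequalities on value functions that implies the threshold property and is preserved by each event. For functions $F(x,b)$, the assignment, arrival, and service operators are
\begin{align*}
\mathsf MF(x,b)&:=\begin{cases}\min\{F(x,0),F(x-1,1)\},& b=0,\ x>N,\\ F(x,b),&\mbox{otherwise},\end{cases}\\
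\mathsf AF(x,b)&:=F(x+1,b),\\
\mathsf SF(x,b)&:=\frac{(x\wedge N)F(x-1,b)+(N-x)^+F(x,b)+\mu F(x,0)}{N+\mu}.
\end{align*}
Call a convex cone of functions \emph{inductive} if it contains $f$ and is mapped into itself by $\mathsf M$, $\mathsf{AM}$, and $\mathsf{SM}$. This definition involves neither the arrival rate nor any pause.

\begin{theorem}\label{thm_cone}
Let $0<\mu<1$ and $\beta\geq1$. For every sufficiently large $N$, each inductive cone contains a function $F$ such that, for some $x>N$,
\[
F(x-1,1)<F(x,0)\quad\mbox{and}\quad F(x,1)>F(x+1,0).
\]
Thus membership in an inductive cone cannot imply the threshold property.
\end{theorem}
{\it Proof:} Take the discounted problem of Theorem~\ref{thm_main} with $w=(1,0)$. Define $W_1:=f$ and $W_{n+1}:=f+\alpha(I+Q/\Lambda)\mathsf MW_n$, where $\mathsf M$ acts in each stage. Then $W_{n+1}(\cdot,\cdot,j)$ is $f$ plus a nonnegative combination of $\mathsf{AM}W_n(\cdot,\cdot,j)$, $\mathsf{SM}W_n(\cdot,\cdot,j)$, and the functions $\mathsf MW_n(\cdot,\cdot,j')$. By induction, every $W_n(\cdot,\cdot,j)$ belongs to the cone.

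Costs are nonnegative and action sets are finite, so $W_n$ converges pointwise to the optimal discounted cost after the current decision. In stage $1$, this limit satisfies both strict inequalities with $x=x_0-1$. Hence $F=W_n(\cdot,\cdot,1)$ satisfies them for large $n$. \te

\medskip
\noindent\textbf{Remark~3.} For the same servers and the Poisson rate (\ref{lambda}), Lemma~\ref{lem_unique} shows that a threshold policy \emph{is} optimal. So Theorem~\ref{thm_cone} is a limitation of the method. A proof of the Poisson conjecture for all numbers of servers must use more than closure under the separate events. \te

\section{Conclusion}\label{sec_conclusion}
We have shown that the threshold theorem for two heterogeneous servers does not extend to many servers with Markov-modulated arrivals. With enough fast servers, one slow server, and a heavily loaded Poisson stream with rare observed pauses, the optimal stationary policy can follow any prescribed finite pattern in the queue length. No fixed number of thresholds is sufficient for this class of queues, and event-by-event induction cannot establish the general Poisson conjecture. Questions left open include that conjecture, the smallest number of servers for which the threshold property can fail, and the case in which the controller observes only the time since the last arrival.

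\end{document}
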